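\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathbf A}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\RNL}{\mathrm{RNL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{pc}{Planted clique hypothesis}
\numberwithin{equation}{section}

\title{Normalized Likelihood in Polynomial Time for the Stochastic Block Model: Regret $O(nk)$ and a Planted Clique Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized likelihood criteria choose the number of communities in the stochastic block model (SBM) by comparing code lengths. We study how much code length must be given up to compute such a criterion efficiently. We construct a criterion, computable in time polynomial in the number of nodes $n$, whose regret with respect to the SBM with $k\le n$ communities is $O(nk)$ on every network. If planted cliques of size $o(\sqrt n)$ cannot be detected by polynomial-size circuits, then every polynomial-time criterion has regret $\Omega(nk^{1-\alpha})$ for every $\alpha>0$ and $2\le k\le\sqrt n$. Under this hypothesis, the best efficient regret for fixed $k\ge2$ has order exactly $n$, against $O(\log n)$ without a computational constraint. The penalized version of our criterion finds the true number $k_0$ of communities with probability at least $1-2e^{-n}$ whenever their size-weighted Hellinger separation is at least an absolute constant times $nk_0$. No further condition on balance, rank or sparsity is needed.
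\end{abstract}

\section{Introduction}

The stochastic block model (SBM) of Holland et al.\ (1983) describes a network through a hidden partition of its nodes. Likelihood methods for choosing the number of parts now have a well-developed theory. Consistent penalties were obtained for the maximum likelihood by Wang and Bickel (2017), for the profile likelihood by Hu et al.\ (2020), and for the integrated likelihood by Cerqueira and Leonardi (2020). Cerqueira, Leonardi and Matias (2026) recently showed that a logarithmic penalty suffices for the maximum likelihood whenever the average degree diverges. All these criteria sum or maximize over exponentially many partitions.

Cerqueira and Baptist\~ao (2026) approached this difficulty through normalized likelihoods. The Normalized Maximum Likelihood (NML) of Shtarkov (1987) is a single distribution whose logarithm is within $O(\log n)$ of the maximum log-likelihood on every network, for a fixed number of communities. This worst-case difference is called the regret. Since no efficient way to evaluate the NML is known, they turn to the Decomposed NML (DNML) of Yamanishi et al.\ (2019), at the cost of a term linear in $n$. The DNML is easy to evaluate once labels are given. Its analysis, however, uses labels that exactly maximize the complete likelihood. Two questions therefore remain. Can a criterion that is computable in polynomial time, including the search for labels, have linear regret? Can it do better?

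Earlier work on efficient methods gives guarantees of other kinds. The compressor of Bhatt et al.\ (2020) attains the entropy of an SBM to first order in expectation. For Lipschitz losses, the predictor of Hazan et al.\ (2012) competes with every cut of an arbitrary graph, with regret $n^{3/2}$ up to logarithms over all pairs of nodes. When the network is drawn from an SBM, singular value thresholding estimates the edge probabilities with total squared error $O(nk)$ (Xu, 2018), and Luo and Gao (2024) give corresponding lower bounds for low-degree polynomials. These results do not control the logarithmic loss, which is unbounded, on arbitrary networks.

There are also many efficient estimators of the number of communities, including those of Abbe and Sandon (2015), Lei (2016), Yan et al.\ (2018), Ma et al.\ (2021), Le and Levina (2022) and Jin et al.\ (2023). Their guarantees use, in various combinations, comparable community sizes, an assortative or full-rank connectivity matrix, a common scale for the edge probabilities, or diverging degrees.

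In this work, we answer the first question positively and, under the planted clique hypothesis, the second negatively. We introduce the Relaxed Normalized Likelihood (RNL), which is computable in polynomial time and has regret $O(nk)$ for all $k\le n$. The lower bound matches this up to a constant for each fixed $k\ge2$, and up to a factor $k^{\alpha}$, for any $\alpha>0$, when $2\le k\le\sqrt n$. The RNL also yields a polynomial-time estimator of the number of communities with exponentially small error under a single separation condition. For a fixed identifiable model, this estimator is strongly consistent once the average degree exceeds a constant depending on the model. Finally, we show that an efficient choice of labels cannot give the DNML the same regret: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its regret with two communities is then not $O(n^{2-\alpha})$ for any $\alpha>0$.

Our proofs build on several earlier ideas. Showing by random sampling that a convex penalty is a valid code length goes back to Barron et al.\ (2008). Grothendieck's inequality was used for matrix learning by Srebro and Shraibman (2005), and for the SBM by Gu\'edon and Vershynin (2016). We apply these tools to square roots of probabilities, with a variance correction that handles probabilities near $0$ and $1$. The lower bound uses ideas of Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025). The latter showed, under a planted clique hypothesis, that efficient tests see essentially only the low-degree part of the planted distribution, and constructed harder distributions by cancelling that part. We carry out such a cancellation by altering few edges, so that many communities can be planted in one network.

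Section \ref{sec:model} fixes the notation. Section \ref{sec:results} states the results, and Section \ref{sec:comp} constructs the RNL and bounds its regret. Section \ref{sec:disc} discusses limitations. The remaining proofs are in the Appendix.

\section{Model}\label{sec:model}

Let $n\ge2$ and let $\mathcal G_n$ be the set of adjacency matrices of simple graphs on $[n]=\{1,\dots,n\}$. For labels $\z\in[k]^n$, a symmetric matrix $P\in[0,1]^{k\times k}$ and a probability vector $\pi$ on $[k]$, put
\[
\PP_P(\x\mid\z)=\prod_{i<j}P_{z_iz_j}^{x_{ij}}(1-P_{z_iz_j})^{1-x_{ij}},
\qquad
\PP_{\pi,P}(\x)=\sum_{\z\in[k]^n}\PP_P(\x\mid\z)\prod_{i=1}^n\pi_{z_i}.
\]
The maximum likelihood is $\mathrm{ML}_k(\x)=\sup_{\pi,P}\PP_{\pi,P}(\x)$. It satisfies
\begin{equation}\label{eq:profile}
k^{-n}\max_{\z,P}\PP_P(\x\mid\z)\le \mathrm{ML}_k(\x)\le\max_{\z,P}\PP_P(\x\mid\z).
\end{equation}

Let $n_a$ be the number of nodes with label $a$, and let $h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. We measure the separation of the communities by
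\[
\Delta(\z,P)=\min_{a\ne b}\;n_a\sum_{c=1}^k n_c\,h^2(P_{ac},P_{bc}),
\]
where the minimum is over ordered pairs and $\Delta=\infty$ if $k=1$.

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values. Logarithms are natural.

\section{Model selection methods}\label{sec:results}

A \emph{normalized criterion} is a positive function $Q$ on $\mathcal G_n$ with $\sum_{\x}Q(\x)\le1$. This is Kraft's inequality for the code length $-\log Q$. The \emph{regret} of $Q$ is
\[
R_{n,k}(Q)=\max_{\x\in\mathcal G_n}\log\frac{\mathrm{ML}_k(\x)}{Q(\x)} .
\]
A sequence of criteria is \emph{computable in polynomial time} if a deterministic polynomial-time algorithm returns $\log Q(\x)$ with error at most $1$.

The NML is proportional to $\mathrm{ML}_k$ and minimizes the regret. For fixed $k$, its regret is at most $\frac{k(k+2)-1}{2}\log n+O(1)$ (Cerqueira and Baptist\~ao, 2026, Proposition A.1). The function $\mathrm{DNML}_k(\x,\z)$ is a distribution on pairs $(\x,\z)$. It equals the maximized complete likelihood divided by an efficiently computable normalizer, whose logarithm lies between $0$ and $O(\log n)$ by the same proposition. Any labelling rule $\tilde\z$ thus gives a normalized criterion $\x\mapsto\mathrm{DNML}_k(\x,\tilde\z(\x))$. With labels that maximize the complete likelihood, its regret is at most $n\log k+O(\log n)$.

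Our first result concerns the criterion $\RNL_k$ defined in Section \ref{sec:comp}.

\begin{theorem}\label{thm:upper}
For $1\le k\le n$, $\RNL_k$ is a normalized criterion, computable in time bounded by a polynomial in $n$ that does not depend on $k$. There is an absolute integer constant $C_0\ge1$ such that, for every $\x\in\mathcal G_n$,
\begin{equation}\label{eq:regret}
\log\RNL_k(\x)\ge\max_{\z\in[k]^n,\,P}\log\PP_P(\x\mid\z)-C_0nk .
\end{equation}
In particular, $R_{n,k}(\RNL_k)\le C_0nk$.
\end{theorem}

For the lower bound, let $G(n,1/2,M)$ be the uniform random graph $G(n,1/2)$ with a clique added on a uniformly chosen set of $M$ nodes.

\begin{pc}
For every sequence $M_n=o(\sqrt n)$ and every sequence of tests $\phi_n$ computed by randomized circuits of polynomial size,
\[
\liminf_{n\to\infty}\big\{\PP_{G(n,1/2)}(\phi_n=1)+\PP_{G(n,1/2,M_n)}(\phi_n=0)\big\}>0 .
\]
\end{pc}

This is the planted clique conjecture at the scale $o(\sqrt n)$ (see Brennan and Bresler, 2020), stated for non-uniform tests and excluding only tests whose error vanishes.

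\begin{theorem}\label{thm:lower}
Assume the planted clique hypothesis. Let $\alpha>0$ and $2\le k_n\le\sqrt n$. Every sequence $Q_n$ of normalized criteria computable in polynomial time satisfies
\[
\liminf_{n\to\infty}\frac{R_{n,k_n}(Q_n)}{n\,k_n^{1-\alpha}}>0 .
\]
\end{theorem}

Under the hypothesis, the optimal efficient regret therefore has order $n$ for fixed $k\ge2$. When $k\to\infty$ with $k\le\sqrt n$, even the regret $O(n\log k)$, the cost of writing down the labels, is out of reach.

To estimate the number of communities from an observed network $\A$, we define
\[
\hat k_{\RNL}(\A)=\arg\max_{1\le k\le n}\big\{\log\RNL_k(\A)-C_0nk^2\big\},
\]
with ties broken arbitrarily. This estimator is computable in polynomial time and uses no information about the model.

\begin{theorem}\label{thm:select}
There is an absolute constant $C_1$ with the following property. Let $1\le k_0\le n$, let $\z\in[k_0]^n$, let $P_0\in[0,1]^{k_0\times k_0}$ be symmetric, and let $\A\sim\PP_{P_0}(\cdot\mid\z)$. Then
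\begin{enumerate}
\item[(i)] $\PP(\hat k_{\RNL}(\A)>k_0)\le e^{-n}$;
\item[(ii)] if $\Delta(\z,P_0)\ge C_1nk_0$, then $\PP(\hat k_{\RNL}(\A)<k_0)\le e^{-n}$.
\end{enumerate}
\end{theorem}

The theorem allows $k_0$ to grow, communities of different orders of size, singular matrices $P_0$, and dense and sparse blocks in the same network. For bounded $k_0$, the order $n$ in (ii) cannot be lowered uniformly over models, under the planted clique hypothesis. Indeed, a planted clique of size $M\le n/2$ is a model with two communities and $\Delta=(2-\sqrt2)M^2$. An efficient estimator that was uniformly consistent at a separation $o(n)$ would detect cliques of some size $o(\sqrt n)$.

\begin{corollary}\label{cor:strong}
Fix a positive probability vector $\pi_0$ on $[k_0]$ and a symmetric nonnegative matrix $S_0$ with distinct rows. There is a constant $d_0=d_0(\pi_0,S_0)$ such that, if $\A$ follows the SBM with parameters $(\pi_0,\rho_nS_0)$ and $n\rho_n\ge d_0$ for all large $n$, then $\hat k_{\RNL}(\A)=k_0$ eventually almost surely.
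\end{corollary}

This covers the whole regime $n\rho_n\to\infty$ of Cerqueira and Baptist\~ao (2026), as well as sufficiently large bounded degrees.

The RNL is not an approximation of the maximum likelihood, and \eqref{eq:regret} is a one-sided bound. The next result shows that this freedom is needed.

\begin{proposition}\label{prop:np}
Let $\alpha>0$ and suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No polynomial-time algorithm approximates $\log\mathrm{ML}_2$ within $O(n^{2-\alpha})$ on all networks. The same holds for the logarithms of $\mathrm{NML}_2$ and of $\mathrm{DNML}_2$ with maximizing labels. Moreover, no deterministic polynomial-time labelling rule gives $\mathrm{DNML}_2$ regret $O(n^{2-\alpha})$.
\end{proposition}

\section{Computational properties of the RNL}\label{sec:comp}

Let $\mathcal U$ be the set of $n\times2n$ matrices $U=(U^0\,|\,U^1)$ whose two halves are symmetric with entries in $[0,1]$. A block model $(\z,P)$ is represented by the matrix $U(\z,P)\in\mathcal U$ with entries
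\[
U^0_{ij}=\sqrt{1-P_{z_iz_j}},\qquad U^1_{ij}=\sqrt{P_{z_iz_j}},\qquad 1\le i,j\le n .
\]
It has at most $k$ distinct rows and squared Frobenius norm $n^2$. We extend the negative log-likelihood to $\mathcal U$ by
\[
f_{\x}(U)=\tfrac12\big(\|U\|_F^2-n^2\big)-2\sum_{i<j}\log U_{ij}^{x_{ij}}\in(-\infty,\infty],
\]
where the superscript $x_{ij}$ selects a half of $U$. Then $f_{\x}(U(\z,P))=-\log\PP_P(\x\mid\z)$. Since $-\log$ is convex,
\begin{equation}\label{eq:convex}
f_{\x}\Big(\frac{U+V}2\Big)\le\tfrac12f_{\x}(U)+\tfrac12f_{\x}(V)-\tfrac18\|U-V\|_F^2 .
\end{equation}

Set $\tau=320\sqrt n$. The key fact, proved in Appendix \ref{app:aux}, is that a nuclear norm penalty around any centre keeps the logarithm of the normalizing constant linear in $n$.

\begin{proposition}\label{prop:kraft}
For a real $n\times2n$ matrix $B$, let
\[
G_B(\x)=\sup_{U\in\mathcal U}\exp\{-f_{\x}(U)-\tau\|U-B\|_*\}.
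\]
Then $\sum_{\x\in\mathcal G_n}G_B(\x)\le e^{321n}$.
\end{proposition}

Our centres are discretized block matrices. Let $q=\lceil n/k\rceil$. Let $\mathcal B_k$ consist of the matrices $B\in\mathcal U$ with entries in $\{0,1/q,\dots,1\}$ such that, for some $\z\in[k]^n$, both $B^0_{ij}$ and $B^1_{ij}$ depend only on $(z_i,z_j)$. Since $\log(q+1)\le q\le2n/k$,
\begin{equation}\label{eq:count}
|\mathcal B_k|\le k^n(q+1)^{2k^2}\le e^{5nk}.
\end{equation}

We find centres by clustering. There is an absolute constant $\gamma$ such that $k$-means can be approximated within a factor $\gamma$ in deterministic polynomial time, with both $k$ and the dimension part of the input (Jain and Vazirani, 2001). Apply this algorithm to the rows of $U\in\mathcal U$, and let $\Pi$ be the $n\times n$ orthogonal projection that averages within the clusters found. Define $\mathrm{Round}_k(U)\in\mathcal B_k$ by rounding the entries of $(\Pi U^0\Pi\,|\,\Pi U^1\Pi)$ down to multiples of $1/q$. Put $\kappa=4+8\gamma$.

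\begin{lemma}\label{lem:round}
If $V$ has at most $k$ distinct rows, then
$\|\mathrm{Round}_k(U)-V\|_F^2\le\kappa\|U-V\|_F^2+4nk$.
\end{lemma}

\begin{proof}
The clustering guarantee gives $\|U-\Pi U\|_F^2\le\gamma\|U-V\|_F^2$. For a symmetric matrix $X$,
\[
\|X-\Pi X\Pi\|_F^2=\|(I-\Pi)X\|_F^2+\|\Pi X(I-\Pi)\|_F^2\le2\|(I-\Pi)X\|_F^2 .
\]
The squared rounding error is at most $2n^2/q^2\le2nk$. Hence
$\|\mathrm{Round}_k(U)-V\|_F\le(1+\sqrt{2\gamma})\|U-V\|_F+\sqrt{2nk}$, and squaring gives the claim.
\end{proof}

With $\varepsilon=1/(16\kappa)$, define
\[
F_{\x}(U;B)=f_{\x}(U)+\tau\|U-B\|_*+\varepsilon\|U-B\|_F^2 .
\]
The nuclear norm provides the normalization. The last term makes the criterion sensitive to a missing community.

\medskip
\noindent\textbf{Algorithm 1 (Relaxed Normalized Likelihood).} The input is $\x$ and $k$.
\begin{enumerate}
\item Set $B_0=0$ and $T=\lceil\log_2n\rceil$.
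\item For $t=0,\dots,T$:
\begin{enumerate}
\item find $U_t\in\mathcal U$ with $F_{\x}(U_t;B_t)\le\min_{U\in\mathcal U}F_{\x}(U;B_t)+1$;
\item find an integer $L_t$ with $F_{\x}(U_t;B_t)\le L_t\le F_{\x}(U_t;B_t)+2$;
\item set $B_{t+1}=\mathrm{Round}_k(U_t)$.
\end{enumerate}
\item Return $\log\RNL_k(\x)=-\min_tL_t-326nk$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Running time.} Let $\eta=10^{-3}n^{-2}$. Raising to $\eta$ all entries of $U$ that are below $\eta$ increases $F_{\x}$ by at most
\[
n^2\eta^2+\tau\sqrt{2}\,n^{3/2}\eta+4\varepsilon n^2\eta\le\tfrac12 .
\]
It is thus enough to minimize within $1/2$ over the box where the free entries lie in $[\eta,1]$. There $F_{\x}$ is convex, has a Lipschitz constant polynomial in $n$, and can be evaluated to any prescribed number of digits in polynomial time. The ellipsoid method minimizes such a function in deterministic polynomial time (Gr\"otschel et al., 1988). The centres lie on a fixed grid, so the precision required does not grow with $t$.

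\emph{Normalization.} Every $B_t$ lies in $\mathcal B_k$, and $e^{-L_t}\le G_{B_t}(\x)$. By Proposition \ref{prop:kraft} and \eqref{eq:count},
\[
\sum_{\x}\RNL_k(\x)\le e^{-326nk}\sum_{B\in\mathcal B_k}\sum_{\x}G_B(\x)\le1 .
\]

\emph{Regret.} Fix $(\z,P)$ with $\PP_P(\x\mid\z)>0$. Write $V=U(\z,P)$ and $D_t=\|V-B_t\|_F$. The matrix $V-B_t$ has rank at most $2k$, so
\begin{equation}\label{eq:compare}
F_{\x}(V;B_t)-f_{\x}(V)\le\tau\sqrt{2k}\,D_t+\varepsilon D_t^2\le2\varepsilon D_t^2+c_1nk,
\end{equation}
where $c_1=320^2/(2\varepsilon)$.

If $F_{\x}(U_t;B_t)\le f_{\x}(V)$ for some $t$, then $\min_tL_t\le f_{\x}(V)+2$, which suffices. Suppose that this never happens. We show that the centres then approach $V$. Inequality \eqref{eq:convex} also holds for $F_{\x}(\cdot;B_t)$, whose value at $(U_t+V)/2$ is at least $F_{\x}(U_t;B_t)-1$. Therefore
\[
\|U_t-V\|_F^2\le4\{F_{\x}(V;B_t)-F_{\x}(U_t;B_t)\}+8\le8\varepsilon D_t^2+4c_1nk+8 .
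\]
Since $8\varepsilon\kappa=1/2$, Lemma \ref{lem:round} gives $D_{t+1}^2\le D_t^2/2+c_2nk$ for an absolute constant $c_2$. As $D_0^2=n^2$, we obtain $D_T^2\le n+2c_2nk$. By \eqref{eq:compare},
\[
L_T\le F_{\x}(V;B_T)+3\le f_{\x}(V)+c_3nk
\]
for an absolute constant $c_3$. This proves \eqref{eq:regret}, and the last assertion follows from \eqref{eq:profile}.
\end{proof}

\section{Discussion}\label{sec:disc}

Under the planted clique hypothesis, a loss linear in $n$ is unavoidable for efficient normalized criteria in the SBM, and the RNL attains it for every fixed number of communities. The lower bound concerns regret over all networks. It does not rule out efficient consistent estimators with smaller penalties for a fixed model.

Our constants are large, and we make no claim about the practical performance of Algorithm 1. Two theoretical questions remain open: whether the factor $k^{\alpha}$ between the bounds can be removed, and what the optimal efficient regret is when $k$ is much larger than $\sqrt n$.

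\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abbe, E. and Sandon, C. (2015). Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729.

Barron, A., Huang, C., Li, J. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}.

Bhatt, A., Wang, Z., Wang, C. and Wang, L. (2020). Universal graph compression: stochastic block models. arXiv:2006.02643.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.

Cerqueira, A. and Baptist\~ao, F. (2026). Normalized likelihood criteria for model selection in the stochastic block model. arXiv:2604.10205.

Cerqueira, A. and Leonardi, F. (2020). Estimation of the number of communities in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 66.

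Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

Garey, M., Johnson, D. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165.

Hazan, E., Kale, S. and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. \emph{COLT}.

Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. \emph{STOC}.

Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.

Hu, J., Qin, H., Yan, T. and Zhao, Y. (2020). Corrected Bayesian information criterion for stochastic block models. \emph{J. Amer. Statist. Assoc.} 115.

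Jain, K. and Vazirani, V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM} 48.

Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. \emph{J. Amer. Statist. Assoc.} 118.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31.

Le, C. M. and Levina, E. (2022). Estimating the number of communities by spectral methods. \emph{Electron. J. Stat.} 16.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.} 44.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.} 52.

Ma, S., Su, L. and Zhang, Y. (2021). Determining the number of communities in degree-corrected stochastic block models. \emph{J. Mach. Learn. Res.} 22.

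Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. arXiv:2505.01990.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Shtarkov, Y. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. \emph{COLT}.

Wang, Y. X. R. and Bickel, P. (2017). Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} 45.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. \emph{ICML}.

Yamanishi, K., Wu, T., Sugawara, S. and Okada, M. (2019). The decomposed normalized maximum likelihood code-length criterion for selecting hierarchical latent variable models. \emph{Data Min. Knowl. Discov.} 33.

Yan, B., Sarkar, P. and Cheng, X. (2018). Provable estimation of the number of blocks in block models. \emph{AISTATS}.
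\par}

\appendix

\section{Proof of auxiliary results}\label{app:aux}

To prove Proposition \ref{prop:kraft}, we replace $U$ by an unbiased random approximation with a short description. The approximation may fall close to zero, where the logarithmic loss is unbounded. The next lemma shows that adding a multiple of the variance compensates for this.

\begin{lemma}\label{lem:scalar}
Let $u,v>0$, and let $\xi$ satisfy $\E\xi=0$, $\E\xi^2\le v$ and $\E\xi^4\le3v^2$. Then
\[
\E\log\{(u+\xi)^2+12v\}\ge\log u^2 .
\]
\end{lemma}

\begin{proof}
By scaling, take $u=1$. Put $c=12v$, $\delta=2\xi+\xi^2$ and $Y=1+c+\delta=(1+\xi)^2+c$. If $\xi\ge-1/2$, then $\delta^2/Y\le\xi^2(2+\xi)^2/(1+\xi)^2\le9\xi^2$. If $\xi<-1/2$, then $|2+\xi|\le3|\xi|$, so $\delta^2/Y\le9\xi^4/c$. Hence $\E(\delta^2/Y)\le9v+27v^2/c\le c$. We have $\E\delta\ge0$ and
\[
\frac1Y=\frac1{1+c}-\frac{\delta}{(1+c)^2}+\frac{\delta^2}{(1+c)^2Y},
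\]
so $\E(1/Y)\le(1+2c)/(1+c)^2\le1$. Finally, $\E\log Y\ge1-\E(1/Y)\ge0$.
\end{proof}

We use Grothendieck's inequality in its dual form, with the fact that the real Grothendieck constant is less than $2$ (Krivine, 1979). For finitely many vectors $u_i,u'_j$ in a Euclidean unit ball, there are jointly distributed signs $\sigma_i,\sigma'_j\in\{\pm1\}$ with $\langle u_i,u'_j\rangle=2\E\sigma_i\sigma'_j$ for all $i,j$.

\begin{proof}[Proof of Proposition \ref{prop:kraft}]
We first define a countable family of criteria. Fix an integer $r\ge1$. Choose positive integers $\lambda_1,\dots,\lambda_n$ with sum at most $2n$, and positive integers $\lambda'_1,\dots,\lambda'_{2n}$ with sum at most $3n$. Choose also $r$ pairs of sign vectors $(\sigma^t,\sigma'^{\,t})\in\{\pm1\}^n\times\{\pm1\}^{2n}$. Define an $n\times2n$ matrix $\Lambda=(\Lambda^0\,|\,\Lambda^1)$ by
\begin{equation}\label{eq:Lambda}
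\Lambda_{ij}=\Big(B_{ij}+2\sqrt{\lambda_i\lambda'_j/n}\,\sum_{t=1}^r\sigma_i^t\sigma_j'^{\,t}\Big)^2+12v_{ij},
\qquad v_{ij}=\frac{4r\lambda_i\lambda'_j}{n}.
\end{equation}
Note that $\sum_{i,j}v_{ij}\le24nr$. The set $\mathcal L_r$ of these matrices satisfies
\[
|\mathcal L_r|\le\binom{2n}{n}\binom{3n}{2n}2^{3nr}\le2^{8nr}.
\]
For $\Lambda\in\mathcal L_r$, put
\[
Q_\Lambda(\x)=\prod_{i<j\le n}\Lambda_{ij}^{x_{ij}}\exp(1-\Lambda^0_{ij}-\Lambda^1_{ij}),
\]
where $x_{ij}$ again selects a half. Since $se^{1-s}\le1$ for $s\ge0$, we have $\sum_{\x}Q_\Lambda(\x)\le1$.

Now fix $\x$ and $U\in\mathcal U$ with $f_{\x}(U)<\infty$. Let $s=\|U-B\|_*$ and $r=\lfloor s/\sqrt n\rfloor+1$. The singular value decomposition gives vectors with
\[
(U-B)_{ij}=\langle u_i,u'_j\rangle,\qquad\sum_i|u_i|^2=\sum_j|u'_j|^2=s\le r\sqrt n .
\]
Take $\lambda_i=\lfloor|u_i|^2\sqrt n/r\rfloor+1$ and $\lambda'_j=\lfloor|u'_j|^2\sqrt n/r\rfloor+1$. These integers obey the constraints on their sums, and $|u_i|^2\le r\lambda_i/\sqrt n$ and $|u'_j|^2\le r\lambda'_j/\sqrt n$. Grothendieck's inequality, applied to the rescaled vectors, gives random signs with
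\[
(U-B)_{ij}=2r\sqrt{\lambda_i\lambda'_j/n}\;\E\sigma_i\sigma'_j .
\]
Insert $r$ independent copies of $(\sigma,\sigma')$ into \eqref{eq:Lambda}. Then $\Lambda_{ij}=(U_{ij}+\xi_{ij})^2+12v_{ij}$, where $\xi_{ij}$ is $\sqrt{v_{ij}/r}$ times a sum of $r$ independent centred signs. A sign with mean $b$ has variance at most $1$ and fourth central moment $(1-b^2)(1+3b^2)\le4/3$. Hence $\E\xi_{ij}^2\le v_{ij}$ and $\E\xi_{ij}^4\le3v_{ij}^2$.

It follows that $\E\Lambda_{ij}\le U_{ij}^2+13v_{ij}$, and Lemma \ref{lem:scalar} applies to each entry $U_{ij}^{x_{ij}}>0$. Thus
\begin{align*}
\E\log Q_\Lambda(\x)&\ge\sum_{i<j\le n}\big\{2\log U_{ij}^{x_{ij}}+1-(U^0_{ij})^2-(U^1_{ij})^2\big\}-312nr\\
&\ge-f_{\x}(U)-\frac n2-312nr .
\end{align*}
Some $\Lambda\in\mathcal L_r$ does at least as well as this expectation. Since $\tau s\ge320n(r-1)$, that matrix satisfies
\[
\exp\{-f_{\x}(U)-\tau s\}\le e^{321n-8nr}Q_\Lambda(\x).
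\]
Taking the supremum over $U$ and summing over $\x$, we conclude that
\[
\sum_{\x}G_B(\x)\le e^{321n}\sum_{r\ge1}e^{-8nr}|\mathcal L_r|\le e^{321n}\sum_{r\ge1}(2/e)^{8nr}\le e^{321n}.\qedhere
\]
\end{proof}

\section{Non-overestimation}

In this section and the next, $\A\sim\PP_{P_0}(\cdot\mid\z)$, $V=U(\z,P_0)$ and $\ell_0=\log\PP_{P_0}(\A\mid\z)=-f_{\A}(V)$. For every nonnegative function $G$ on $\mathcal G_n$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP\big(\log G(\A)\ge\ell_0+t\big)\le e^{-t}\sum_{\x}G(\x).
\end{equation}
By Theorem \ref{thm:upper}, the penalized criterion at $k_0$ always satisfies
\begin{equation}\label{eq:true}
\log\RNL_{k_0}(\A)-C_0nk_0^2\ge\ell_0-C_0n(k_0^2+k_0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:select}(i)]
By \eqref{eq:markov}, outside an event of probability at most $ne^{-2n}\le e^{-n}$, we have $\log\RNL_k(\A)<\ell_0+2n$ for every $k\le n$. For $k>k_0$, the penalized criterion is then less than $\ell_0+2n-C_0n(k_0+1)^2$. This is at most the right side of \eqref{eq:true}, because $C_0(k_0+1)\ge2$.
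\end{proof}

\section{Non-underestimation}

\begin{proof}[Proof of Theorem \ref{thm:select}(ii)]
We first show that centres with too few blocks are far from $V$. Let $v_a$ be the row of $V$ shared by the nodes of community $a$, and let $r_a=\min_{b\ne a}|v_a-v_b|$. Since $|v_a-v_b|^2=\sum_cn_ch^2((P_0)_{ac},(P_0)_{bc})$, we have $n_ar_a^2\ge\Delta$, where $\Delta=\Delta(\z,P_0)$. The open balls with centres $v_a$ and radii $r_a/2$ are disjoint. If $B\in\mathcal B_k$ and $k<k_0$, at least $k_0-k$ of these balls contain no row of $B$. Hence
\begin{equation}\label{eq:far}
\|B-V\|_F^2\ge(k_0-k)\Delta/4 .
\end{equation}

By \eqref{eq:count}, the set $\bigcup_{k<k_0}\mathcal B_k$ has at most $e^{6nk_0}$ elements. For each element $B$, apply Proposition \ref{prop:kraft} with centre $(B+V)/2$, and then \eqref{eq:markov} with $t=328nk_0$. With probability at least $1-e^{-n}$, we obtain for all these $B$ and all $U\in\mathcal U$ that
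\[
f_{\A}\Big(\frac{U+V}2\Big)+\frac\tau2\|U-B\|_*\ge f_{\A}(V)-328nk_0 .
\]
On this event, \eqref{eq:convex} yields
\[
f_{\A}(U)+\tau\|U-B\|_*\ge f_{\A}(V)+\tfrac14\|U-V\|_F^2-656nk_0 .
\]
Adding $\varepsilon\|U-B\|_F^2$, and using $\varepsilon\le1/4$ and the triangle inequality, we get
\[
F_{\A}(U;B)\ge-\ell_0+\frac\varepsilon2\|B-V\|_F^2-656nk_0 .
\]
This applies to every pair $(U_t,B_t)$ produced by Algorithm 1 with $k<k_0$. By \eqref{eq:far},
\[
\log\RNL_k(\A)\le\ell_0-\frac\varepsilon8(k_0-k)\Delta+656nk_0 .
\]
Compare this with \eqref{eq:true}, using $k_0^2-k^2\le2k_0(k_0-k)$. The penalized criterion at $k_0$ exceeds that at $k$ by at least
\[
(k_0-k)\Big\{\frac\varepsilon8\Delta-(656+3C_0)nk_0\Big\}.
\]
This is positive if we take $C_1=8(657+3C_0)/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
For $k_0=1$, part (i) and the Borel--Cantelli lemma suffice. Otherwise, let $\pi_*$ be the smallest entry of $\pi_0$, and put
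\[
s_*=\min_{a\ne b}\sum_c\Big(\sqrt{(S_0)_{ac}}-\sqrt{(S_0)_{bc}}\Big)^2>0 .
\]
By Chernoff's bound, all communities have at least $n\pi_*/2$ nodes, except with probability at most $k_0e^{-n\pi_*/8}$. In that case $\Delta\ge n^2\rho_n\pi_*^2s_*/4$. Take $d_0=4C_1k_0/(\pi_*^2s_*)$ and apply Theorem \ref{thm:select} conditionally on the labels. The error probabilities are summable, so the Borel--Cantelli lemma applies.
\end{proof}

\section{Computational lower bounds}

\subsection{The regret of efficient criteria}

A dense subgraph on $m$ nodes raises the maximum log-likelihood by order $m^2$. We would like to plant about $k$ of them with $m$ close to $\sqrt n$. For large $k$, however, the edge count and other small subgraph counts can reveal them. We therefore mix the planting steps with steps that cancel their effect on these counts.

Identify a network with $x\in\{\pm1\}^N$, where $N=\binom n2$ and $+1$ denotes an edge. Let $\mu$ be the uniform law. Norms and inner products of functions refer to $\mu$. For a set $H$ of pairs, let $\chi_H(x)=\prod_{e\in H}x_e$, and let $v(H)$ be the number of nodes covered by $H$. Write $g^{\le D}$ for the projection of $g$ on the span of the $\chi_H$ with $v(H)\le D$.

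A \emph{test} is a sequence of randomized circuits of polynomial size, identified with its acceptance probability. Rational probabilities can be simulated with exponentially small error, which we ignore. Implicit constants may depend on $D$ and on the test. We use two standard inequalities (O'Donnell, 2014, Chapters 9 and 10).
\begin{itemize}
\item \emph{Hypercontractivity.} A polynomial $g$ of degree $d$ satisfies $\|g\|_r\le(r-1)^{d/2}\|g\|_2$ for $r\ge2$.
\item \emph{Reverse hypercontractivity.} Let $(X_e,Y_e)$ be independent pairs of uniform signs with correlation $1/2$. For functions $g,h$ with values in $[0,1]$,
\begin{equation}\label{eq:reverse}
\E\, g(X)h(Y)\ge(\E\sqrt g)^2(\E\sqrt h)^2\ge(\E g)^2(\E h)^2 .
\end{equation}
\end{itemize}

Fix an integer $D\ge2$. Let $M=o(\sqrt n)$ be a sequence of positive integers, let $p\in[1/n,1]$ be a sequence of reciprocals of integers, and put $m=pM$. Let $\nu$ be the law of a network with edge probability $3/4$ inside a uniform set of $M$ nodes, and $1/2$ elsewhere.

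The \emph{planting kernel} $\mathsf K$ draws a uniform set of $M$ nodes and keeps each with probability $p$, giving a set $S$. It then sets each pair inside $S$ to $+1$ with probability $1/2$, independently, and changes nothing else. The density of $\mu\mathsf K$ is $\sum_Hc_H\chi_H$, where
\[
c_H=2^{-|H|}\,\PP(S\text{ contains the nodes of }H)\le(m/n)^{v(H)} .
\]
Put $w=\sum_{2\le v(H)\le D}c_H\chi_H$. At most $2^{v^2}n^v$ sets $H$ have $v(H)=v$, so
\begin{equation}\label{eq:low}
\|w\|_2=O(m^2/n)=O(p),\qquad\big\|(d\nu/d\mu)^{\le2D}\big\|_2=O(1).
\end{equation}
The second bound is the same computation with $p=1$.

The next two lemmas are versions, for cliques of size $o(\sqrt n)$, of the amplification and low-degree arguments of Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025).

\begin{lemma}\label{lem:amplify}
Under the planted clique hypothesis, every test $g$ and constant $c>0$ satisfy
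$\E_\nu g=O\big((\E_\mu g+n^{-c})^{1/2}\big)$.
\end{lemma}

\begin{proof}
By permuting the nodes at random, we may assume that $g$ is invariant under relabelling. Put $a=\E_\nu g$ and $b=\E_\mu g+n^{-c}$. Suppose that $\sqrt b/a\to0$ along a subsequence, and let $t=a\sqrt b$. Eventually $t\ge n^{-c}$.

Given a network $X$, obtain $Y$ by resampling each pair uniformly with probability $1/2$, and let $\Psi(X)=\E[g(Y)\mid X]$. If $X\sim\mu$, then $\PP(\Psi\ge t/2)\le2b/t\to0$.

If $X\sim G(n,1/2,M)$, then $Y\sim\nu$. Let $\beta=\PP(\Psi\le2t)$. By invariance, conditioning on the position of the clique changes neither $a$ nor $\beta$. Inside the clique $X$ is constant, so we may average $g$ over those coordinates of $Y$. Applying \eqref{eq:reverse} to the remaining coordinates gives
\[
2t\beta\ge\E\big[\mathbf 1\{\Psi(X)\le2t\}\,g(Y)\big]\ge\beta^2a^2 .
\]
Hence $\beta\le2\sqrt b/a\to0$.

Polynomially many samples estimate $\Psi(X)$ within $t/4$ with probability tending to one. Comparing the estimate with $t$ detects the clique with vanishing error along the subsequence. This contradicts the hypothesis.
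\end{proof}

\begin{lemma}\label{lem:high}
Under the planted clique hypothesis, every test $g$ satisfies
\[
\E_{\mu\mathsf K}g=\E_\mu g+\langle g,w\rangle+O(p^{D/4}).
\]
\end{lemma}

\begin{proof}
Let $\mathsf T$ be the kernel that retains each node with probability $p$ and resamples uniformly all pairs not inside the retained set. Then $\nu\mathsf T=\mu\mathsf K$ and $\mathsf T\chi_H=p^{v(H)}\chi_H$. For $\psi=\mathsf T(g-g^{\le D})$, it follows that
\[
\E_\nu\psi=\E_{\mu\mathsf K}g-\E_\mu g-\langle g,w\rangle,\qquad\|\psi\|_2\le p^D .
\]

Put $\eta=p^{D/2}\ge n^{-D/2}$. The value $\mathsf Tg(x)$ and the $O(n^D)$ coefficients of $g^{\le D}$ can be estimated by sampling. Thus $\psi(x)$ can be estimated within $\eta/4$ in polynomial time, with failure probability at most $2^{-n}$. Consider the test that accepts when the estimate has absolute value at least $3\eta/4$. By Chebyshev's inequality, it accepts under $\mu$ with probability at most $4p^D+2^{-n}$. Lemma \ref{lem:amplify} with $c=D$ then gives $\nu(|\psi|\ge\eta)=O(p^{D/2})$.

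The polynomial $(\mathsf Tg^{\le D})^2$ involves only characters with $v(H)\le2D$. By \eqref{eq:low} and hypercontractivity,
\[
\E_\nu(\mathsf Tg^{\le D})^2\le\big\|(d\nu/d\mu)^{\le2D}\big\|_2\,\|\mathsf Tg^{\le D}\|_4^2=O(1).
\]
Since $0\le\mathsf Tg\le1$, we get $\E_\nu\psi^2=O(1)$. By the Cauchy--Schwarz inequality, $\E_\nu|\psi|\le\eta+O(p^{D/4})$, as required.
\end{proof}

We now construct the cancelling step.

\begin{lemma}\label{lem:cancel}
There is a kernel $\mathsf C$, which can be sampled in polynomial time, such that:
\begin{enumerate}
\item[(i)] on every input, each given pair is altered with probability at most $n^{-3/4}$;
\item[(ii)] $\E_{\mu\mathsf C}g=\E_\mu g-\langle g,w\rangle+O(p^D)$ for all $g$ with values in $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the pairs $1,\dots,N$ and consider the martingale
\[
g_e(y)=\E_\mu[1-w\mid y_1,\dots,y_e]=g_{e-1}(y)+b_e(y)y_e,\qquad g_0=1 .
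\]
Both $g_{e-1}$ and $b_e$ are explicit polynomials in $y_1,\dots,y_{e-1}$ with $O(n^D)$ terms.

On input $x$, generate $y_1,y_2,\dots$ in order. As long as $g_{e-1}\ge1/2$ and $|b_e|\le n^{-3/4}/2$, set $y_e=\operatorname{sign}(b_e)$ with probability $|b_e|/g_{e-1}$, and $y_e=x_e$ otherwise. From the first step at which one of the two conditions fails, copy $x$. Property (i) is immediate.

Let $\zeta$ be the number of steps before the first failure, with $\zeta=N$ if there is none. It is a stopping time for $y$. If $x\sim\mu$, then at each step $e\le\zeta$ the conditional density of $y_e$ is $1+y_eb_e/g_{e-1}=g_e/g_{e-1}$. Hence $\mu\mathsf C$ has density $g_\zeta$. Since $g_\zeta-1$ is a conditional expectation of $g_N-1=-w$,
\[
\|g_\zeta-(1-w)\|_1\le\mu(\zeta<N)^{1/2}\,\|g_\zeta-g_N\|_2\le\mu(\zeta<N)^{1/2}\|w\|_2 .
\]

By symmetry among the pairs,
\[
\|b_e\|_2^2\le\sum_{H\ni e,\;v(H)\le D}c_H^2\le D^2\|w\|_2^2/N=O(n^{-2}).
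\]
Take $r=8D+8$. Doob's inequality, hypercontractivity and \eqref{eq:low} give
\[
\mu(\zeta<N)\le2^r\|w\|_r^r+\sum_e(2n^{3/4})^r\|b_e\|_r^r=O(p^r+n^{2-r/4})=O(p^{2D}).
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $\alpha<1$. Write $k=k_n$ and $R=R_{n,k}(Q_n)$. If the theorem fails, then
\[
\theta=\max\{R/(nk^{1-\alpha}),\,1/\log n\}\to0
\]
along a subsequence, to which we restrict attention. Choose
\[
M=\lceil\theta^{1/8}\sqrt n\rceil,\qquad p=1/\lceil\theta^{-1/8}k^{\alpha/2}\rceil,\qquad D=\lceil8/\alpha\rceil .
\]
For large $n$ we have $p\ge1/n$ and $m\ge\theta^{1/4}\sqrt n\,k^{-\alpha/2}/2$. Thus
\begin{equation}\label{eq:params}
M=o(\sqrt n),\qquad m\ge n^{1/5},\qquad R=o(km^2),\qquad kp^{D/4}\to0 .
\end{equation}

Let $\mathsf W=(\mathsf K+\mathsf C)/2$ and $J=k-1$. By Lemmas \ref{lem:high} and \ref{lem:cancel}, every test $g$ satisfies $\E_{\mu\mathsf W}g-\E_\mu g=O(p^{D/4})$. Given a test $\phi$, let $g$ draw $j$ uniformly from $\{0,\dots,J-1\}$, apply $\mathsf W$ to its input $j$ times, and then run $\phi$. This is again a test, and a telescoping sum gives
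\begin{equation}\label{eq:hybrid}
\E_{\mu\mathsf W^J}\phi-\E_\mu\phi=J(\E_{\mu\mathsf W}g-\E_\mu g)\to0 .
\end{equation}

We now show that $Y\sim\mu\mathsf W^J$ often has a large likelihood. Let $I$ be the set of steps that use $\mathsf K$. With probability at least $1/2$, we have $|I|\ge J/2\ge k/4$. Condition on such a set $I$, and let $S_j$, $j\in I$, be the planted sets. The estimates below are uniform in $I$.

By Chernoff's bound, with probability tending to one all $|S_j|$ lie between $0.99m$ and $1.01m$. Let $S'_j$ consist of the nodes of $S_j$ that lie in no other planted set. Then
\[
\E\sum_{j\in I}|S_j\setminus S'_j|\le|I|Jm^2/n=o(|I|m).
\]
Consequently, with probability tending to one, the set $\mathcal P$ of pairs lying inside some $S'_j$ has at least $|I|m^2/3$ elements.

Condition also on the planted sets. If the $\mathsf C$ steps were omitted, the pairs in $\mathcal P$ would be edges independently with probability $3/4$. With those steps included, the final value of a pair can differ only if one of them alters it. By Lemma \ref{lem:cancel}(i), this has probability at most $Jn^{-3/4}\le n^{-1/4}$. By the law of large numbers and Markov's inequality, with probability tending to one at least $0.7|\mathcal P|$ of these pairs are edges of $Y$.

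Let $\z$ have the sets $S'_j$ and the complement of their union as communities, so that it uses at most $k$ labels. Let $P$ equal $3/4$ inside each $S'_j$ and $1/2$ elsewhere. On the events above,
\[
\log\{2^N\PP_P(Y\mid\z)\}\ge|\mathcal P|\big(0.7\log\tfrac32-0.3\log2\big)\ge|I|m^2/40 .
\]
Give each planted community probability $1/n$, and give the remaining mass to the complement. The log-probability of $\z$ is at least $-1.01|I|m\log n-2|I|$, which is $o(|I|m^2)$ in absolute value. By \eqref{eq:params}, with unconditional probability at least $1/2-o(1)$,
\[
\log\{2^NQ_n(Y)\}\ge\log\{2^N\mathrm{ML}_k(Y)\}-R\ge km^2/200-R\ge3\log n .
\]

On the other hand, normalization gives $\mu(2^NQ_n\ge n)\le1/n$. Let $\phi$ accept when the computed value of $\log(2^NQ_n)$ is at least $2\log n$. Then $\E_\mu\phi\to0$ and $\E_{\mu\mathsf W^J}\phi\ge1/2-o(1)$. This contradicts \eqref{eq:hybrid}.
\end{proof}

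\subsection{Approximation of the likelihood}

\begin{proof}[Proof of Proposition \ref{prop:np}]
We may assume that $\alpha<1/2$. We reduce from the NP-hard problem of computing the maximum cut size $c_*$ of a simple graph on $d$ nodes (Garey et al., 1976). Let $L$ be its Laplacian, so that $0\preceq L\preceq dI$, and put
\[
\Gamma=L+d^2I,\qquad W=\begin{pmatrix}\Gamma&-\Gamma\\-\Gamma&\Gamma\end{pmatrix}.
\]
The matrix $W$ is positive semidefinite, has zero row sums, and has entries of absolute value at most $2d^2$. For $t=(t',t'')\in[0,1]^{2d}$ with coordinate sum $s\in(0,2d)$, let $r(t)=t^\top Wt/\{s(2d-s)\}$. We claim that
\begin{equation}\label{eq:rstar}
\max_tr(t)=r_*:=d+4c_*/d^2 .
\end{equation}

Suppose first that $t$ is binary and that $y=t'-t''$ has $j$ nonzero entries, so that $j\le s\le2d-j$. If $j<d$, then
\[
t^\top Wt=y^\top\Gamma y\le d(d+1)j\le d\,j(2d-j)\le d\,s(2d-s).
\]
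If $j=d$, then $s=d$ and $r(t)=d+4\,\mathrm{cut}(y)/d^2$. Thus $r_*$ is attained at a binary vector. The convex function $t^\top Wt-r_*s(2d-s)$ is nonpositive at all vertices of the cube, hence on the whole cube. This proves \eqref{eq:rstar}.

Take $2d$ groups of $b=d^{\lceil12/\alpha\rceil}$ nodes each, so that $n=2db$. Generate $\A$ by joining nodes of groups $u$ and $v$ independently with probability $1/2+d^{-5}W_{uv}$. By Hoeffding's inequality and a union bound, with probability tending to one the three block edge counts of every $\z\in[2]^n$ are within $n^{3/2}$ of their means. We work on this event.

Let $\z$ have two nonempty communities, and let $t_u$ be the fraction of group $u$ with label $1$. Let $\Sigma_{ac}$ be the sum of the perturbations $d^{-5}W_{uv}$ over ordered pairs of nodes with labels $(a,c)$, including diagonal pairs. Since the row sums of $W$ vanish,
\[
\Sigma_{11}=\Sigma_{22}=-\Sigma_{12}=-\Sigma_{21}=d^{-5}b^2\,t^\top Wt .
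\]
Write $\mathrm{kl}(y)=2y^2+O(y^4)$ for the Kullback--Leibler divergence of Bernoulli$(1/2+y)$ from Bernoulli$(1/2)$. On $[0,n^2]$, the function $y\log y$ changes by $O(h\log n)$ when $y$ changes by at most $h\ge1$. Replacing the counts by their means, and including diagonal pairs, therefore gives
\begin{align*}
\max_P\log\{2^N\PP_P(\A\mid\z)\}
&=\frac12\sum_{a,c}n_an_c\,\mathrm{kl}\Big(\frac{\Sigma_{ac}}{n_an_c}\Big)+O(n^{3/2}\log n)\\
&=\Sigma_{11}^2\Big(\frac1{n_1}+\frac1{n_2}\Big)^2+O(n^2d^{-12})\\
&=n^2d^{-10}r(t)^2+O(n^2d^{-12}).
\end{align*}
Here we used $|\Sigma_{ac}|\le2d^{-3}n_an_c$ and $n^{2-\alpha}\le n^2d^{-12}$. If a community is empty, only the error term remains. By \eqref{eq:profile} and \eqref{eq:rstar},
\[
\log\mathrm{ML}_2(\A)+N\log2=n^2d^{-10}r_*^2+O(n^2d^{-12}).
\]
Distinct values of $c_*$ give leading terms that differ by at least $8n^2d^{-11}$. For large $d$, an approximation within $O(n^{2-\alpha})$ thus determines $c_*$ with high probability, which would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

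The logarithms of $\mathrm{NML}_2$ and of $\mathrm{DNML}_2$ with maximizing labels are within $O(n)$ of $\log\mathrm{ML}_2$, so they are equally hard to approximate. Finally, $\mathrm{DNML}_2(\x,\tilde\z(\x))\le\mathrm{ML}_2(\x)$ for every labelling rule. A polynomial-time rule with regret $O(n^{2-\alpha})$ would therefore give the approximation just excluded.
\end{proof}

\end{document}
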